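# Counting the identified moments of site effects in multi-site randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-site experiment with $N_1$ treated and $N_0$ control units per site, only the first $\min(N_0,N_1)$ moments of site-specific effects are identified without further restrictions. We ask how many are identified when treatment shifts each site's outcome distribution, while that distribution remains arbitrary and arbitrarily related to the shift. The answer is $M-1$, where $M=\binom{N_0+N_1}{N_1}$ is the number of possible assignments in a site. Two units per arm thus identify five moments, and four identify sixty-nine. With $n$ sites and balanced arms, we find the minimax rate for estimating the distribution of effects in Wasserstein distance, for every number of sites and every site size. It is the rate attainable with known Gaussian errors, plus $1/M$. Knowing the error distribution therefore improves the minimax risk by at most a constant factor whenever $n\le e^{M-1}$. Four units per arm, and no fewer, determine whether the shift restriction holds. We also obtain exact counts with idiosyncratic unit-level effects and with imperfect compliance.

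"Les mots diversement rangés font un divers sens, et les sens diversement rangés font différents effets."
*"Words differently arranged make a different meaning, and meanings differently arranged have different effects."*
—Blaise Pascal, *Pensées*

## 1 Introduction

When a randomized controlled trial (RCT) has many small sites, each site's effect is poorly estimated, but features of the distribution of effects can still be learned. De Chaisemartin and Deeb (2026), henceforth CD, estimate its variance with two units per arm and its third central moment with three. Their framework lets the distribution of a site's sampling error depend freely on its effect. In that framework, each further moment costs one more unit in each arm.

Deconvolution methods recover the whole distribution of effects, but they assume that errors have a known distribution or are independent of the effects. This paper studies an intermediate case. As in CD, every site has its own unrestricted outcome distribution. Treatment shifts that distribution by a site-specific amount, a condition we call *within-site additivity*. How much of the distribution of the shifts can be recovered?

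First, we show that exactly $M-1$ moments are identified, where $M$ is the number of ways to assign treatment in a site. These moments have explicit unbiased estimators. The mean of a function of the effect is identified only if that function is a polynomial of degree below $M$. Table 1 gives examples. Its last column has 15 units, the median site size in CD's survey of economics experiments.

**Table 1: Number of identified moments of site effects**

| $(N_0,N_1)$ | (1,1) | (2,1) | (2,2) | (3,3) | (4,4) | (8,7) |
|---|---|---|---|---|---|---|
| No restriction | 1 | 1 | 2 | 3 | 4 | 7 |
| Within-site additivity | 1 | 2 | 5 | 19 | 69 | 6,434 |

Second, we show that these moments can be estimated precisely enough to match Gaussian deconvolution. With $m$ units per arm and sub-Gaussian errors, the minimax Wasserstein risk has the order of the risk under known Gaussian errors, plus $1/M$. This extra term is of order $\sqrt m\,4^{-m}$, and no number of sites removes it. Without additivity, the risk never falls below order $1/m$.

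Third, we examine additivity itself. With four units per arm, it is equivalent to a single moment equality. It can also be relaxed to allow for two kinds of unit-level effect heterogeneity.

Finally, we consider local average treatment effects (LATEs) under additivity among compliers. For $j\le\min(N_0,N_1)$, weighting sites by the $j$th power of their first stage identifies exactly $2^j-1$ moments.

### Related literature and paper outline

The unrestricted count reflects the notion of the degree of a functional in Halmos (1946). Related counts for binary outcomes appear in Tian et al. (2017) and Kline and Walters (2021). Arellano and Bonhomme (2012) and Ben-Moshe and Genesove (2026) recover higher-order features of latent effects under independence restrictions between effects and errors. We impose no such restriction.

The closest identification results concern random-coefficient regressions (Beran and Hall, 1992). Hermann and Holzmann (2023, Proposition 2) show that a regressor with $k+1$ support points identifies the coefficients' moments up to order $k$. Botosaru and Powell (2026) give necessary and sufficient support conditions in short panels. The positive half of our Theorem 1 is an argument of this kind. What we add there is the observation that unequal weights on a site's units turn a binary treatment into a regressor with $M$ support points. Our converse must respect i.i.d. sampling within sites, and it covers nonpolynomial functions. It combines the switching configurations of discrete tomography (Rényi, 1952; Alpers and Tijdeman, 2007) with a quantitative signed de Finetti representation (see Kerns and Székely, 2006).

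For Gaussian errors with a fixed known variance, Wu and Yang (2020) obtain the Wasserstein rate $\log\log n/\log n$. Tian et al. (2017) and Vinayak et al. (2019) treat binomial observations. In those papers, the distribution of the data given the latent parameter is known. We borrow their moment-fitting strategy. To our knowledge, the exact count and the minimax rate under unknown, site-specific, effect-dependent errors are new.

Section 2 sets up the model and the estimators. Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs not given in the text.

## 2 General framework and estimators

### 2.1 Setup and target parameters

Each site has $N_0\ge1$ control units and $N_1\ge1$ treated units. Let $N=N_0+N_1$ and $M=\binom{N}{N_1}$. A site $S$ is described by the distributions $F_0$ and $F_1$ of its untreated and treated outcomes, which have finite means. Its effect $\tau=\tau(S)$ is the mean of $F_1$ minus that of $F_0$.

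**Assumption 1 (Sampling).** We observe $n$ i.i.d. sites. Conditional on $S$, the control outcomes $X_1,\dots,X_{N_0}$ are i.i.d. with distribution $F_0$, the treated outcomes $Y_1,\dots,Y_{N_1}$ are i.i.d. with distribution $F_1$, and the two samples are independent.

CD derive this structure from i.i.d. sampling of units and complete randomization within sites. Write $F^{(x)}$ for the distribution $F$ shifted by $x$.

**Assumption 2 (Within-site additivity).** Almost surely, $F_1=F_0^{(\tau)}$.

Assumption 2 holds if all units of a site have the same effect, although it only concerns marginal distributions. The joint distribution of $(F_0,\tau)$ across sites is unrestricted.

A *population* is a distribution of $(F_0,F_1)$. It is *additive* if it satisfies Assumption 2. Two populations are *equivalent* if they generate the same distribution of a site's data. A parameter is *identified* in a class if it takes the same value at any two equivalent populations of that class. Our targets are the distribution $G$ of $\tau$ and the means $E[g(\tau)]$. We write $W_1$ for the 1-Wasserstein distance.

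The following benchmark is standard in substance.

**Lemma 1.** *Among all populations with bounded outcomes, $E[\tau^k]$ is identified if and only if $k\le m:=\min(N_0,N_1)$. There are two equivalent populations with binary outcomes whose effect distributions are at $W_1$-distance at least $1/(m+1)$.*

### 2.2 Estimators

Let $\mathcal A$ be the set of the $M$ vectors $d\in\{0,1\}^N$ with $N_1$ ones. For $d\in\mathcal A$, form $O[d]\in\mathbb R^N$ by writing $Y_1,\dots,Y_{N_1}$ in the positions where $d_u=1$ and $X_1,\dots,X_{N_0}$ in the other positions. Under Assumptions 1 and 2, conditional on $S$,

$$O[d]\ \overset{\text{law}}{=}\ U+\tau d,\qquad U\sim F_0^{\otimes N},\qquad\text{for every }d\in\mathcal A. \tag{1}$$

Fix $t\in\mathbb R^N$ and call $t^{\mathsf T}d$ the *score* of $d$. Given $d_0,\dots,d_k\in\mathcal A$ with distinct scores $x_0,\dots,x_k$, let

$$T_k=\sum_{j=0}^k\frac{(t^{\mathsf T}O[d_j])^k}{\prod_{l\ne j}(x_j-x_l)}. \tag{2}$$

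If $t_u=2^{-u}$, all $M$ scores are distinct. Hence $T_k$ can be formed for every $k\le M-1$.

**Lemma 2.** *Under Assumptions 1 and 2, if $F_0$ has a finite $k$th moment, then $E[T_k\mid S]=\tau^k$.*

*Proof.* The polynomial $p(x)=E[(t^{\mathsf T}U+\tau x)^k\mid S]$ has degree at most $k$, and its coefficient on $x^k$ is $\tau^k$. By (1), $E[T_k\mid S]=\sum_jp(x_j)/\prod_{l\ne j}(x_j-x_l)$. By Lagrange's interpolation formula, this sum is that coefficient. ∎

We estimate $E[\tau^k]$ by averaging $T_k$ across sites. If outcomes have $2k$ finite moments, the central limit theorem and the usual standard error of a sample mean apply. Because unbiasedness holds site by site, CD's site weights and unequal site sizes can be accommodated, provided $k<M$ in each site. Averaging $T_k$ over several choices of $t$ and $d_0,\dots,d_k$ preserves unbiasedness.

**Remark 1 (Two units per arm).** Let $N_0=N_1=2$, and define

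$$D=\bar Y-\bar X,\quad V_1=\frac{(Y_1-Y_2)^2}4,\quad V_0=\frac{(X_1-X_2)^2}4,\quad V=V_0+V_1,\quad Q=5V^2-28V_0V_1.$$

Provided the moments exist, the statistics

$$D^2-V,\qquad D^3-3DV,\qquad D^4-6D^2V+Q,\qquad D^5-10D^3V+5DQ$$

are conditionally unbiased for $\tau^2,\tau^3,\tau^4,\tau^5$ (Appendix A.2). The first is the correction used by CD. Under additivity, strata of four therefore also deliver the skewness and kurtosis of effects.

**Remark 2 (Fixed units).** Suppose a site's units are fixed, share the effect $\tau$, and are completely randomized. List each arm's outcomes in random order. Then (1) holds with $U$ a uniformly random permutation of the untreated outcomes. Lemma 2 thus also holds when the units are not sampled.

## 3 What sites with few units reveal

We maintain Assumption 1 throughout.

### 3.1 Identifying the moments of effects across sites

**Theorem 1.** *Let $g:\mathbb R\to\mathbb R$ be Borel and bounded on bounded sets. Among additive populations with bounded outcomes, $E[g(\tau)]$ is identified if and only if $g$ is a polynomial of degree at most $M-1$.*

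The bound on outcomes may depend on the population. For $g(x)=x^k$ with $k\ge M$, shifting and rescaling outcomes shows that nonidentification persists when they lie in any given interval. In particular, additivity does not make the variance of effects identified in paired experiments, where $M=2$.

The intuition for the converse is as follows. Under assignment $d$, raising $\tau$ by $c$ while lowering the untreated outcomes by $cd$ leaves the data unchanged. Each assignment thus hides one direction in the space of latent variables. A perturbation that is differenced once in each of these $M$ directions is hidden from all assignments. It changes $E[g(\tau)]$ by an $M$th difference of $g$.

### 3.2 Estimating the distribution of effects across sites

In this subsection $N_0=N_1=m$, so $M=\binom{2m}{m}$. Let $\mathcal P$ be the class of additive populations such that, almost surely, $|\tau|\le1$ and

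$$E\big[e^{s(X_1-E[X_1\mid S])}\mid S\big]\le e^{s^2/2}\qquad\text{for all }s\in\mathbb R.$$

Let $\mathcal P_{\rm G}\subset\mathcal P$ be the subclass in which $F_0=N(0,1)$ in every site. For either class $\mathcal C$, define the minimax risk

$$\mathcal R(\mathcal C)=\inf_{\widehat G}\,\sup_{\mathcal C}\,E[W_1(\widehat G,G)].$$

Finally, let $L=\log(en)$ and

$$K^*=\begin{cases}\sqrt{mL}&\text{if }L\le m,\\ L/\log(eL/m)&\text{if }L>m.\end{cases}$$

**Theorem 2.** *For all $n,m\ge1$, up to universal multiplicative constants,*

$$\mathcal R(\mathcal P)\asymp\frac1{\sqrt n}+\frac1{K^*}+\frac1M,\qquad\qquad \mathcal R(\mathcal P_{\rm G})\asymp\frac1{\sqrt n}+\frac1{K^*}.$$

*Moreover, the supremum of $W_1(G,G')$ over pairs of equivalent populations in $\mathcal P$ is of order $1/M$.*

We have $K^*\le\max(L,m)$ and $m\le M$. The two risks therefore have the same order whenever $n\le e^{M-1}$. In that range, it is worth at most a constant factor to know that errors are Gaussian, homoskedastic and independent of the effects.

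The attaining estimator has two regimes. When $L$ is at most of order $m$, it estimates the characteristic function of $\tau$, and it would work without additivity. When $L$ is larger, Lemma 1 shows that the risk in the unrestricted model stays above $1/(2m+2)$. The estimator then uses (2) with more than $m$ moments, and with weights $t$ chosen to spread the scores apart.

### 3.3 Testing additivity

Suppose each arm has at least four units. For $j\in\{1,3\}$, define the two-dimensional vectors

$$P_j=(X_j+Y_j,\ X_j+Y_{j+1}),\qquad P_j'=(X_j+Y_j,\ X_{j+1}+Y_j).$$

With $\psi(v)=e^{-\|v\|^2/2}$, let

$$\Gamma=\psi(P_1-P_3)+\psi(P_1'-P_3')-\psi(P_1-P_3')-\psi(P_1'-P_3).$$

Under additivity, $P_j$ and $P_j'$ have the same conditional distribution whatever the value of $\tau$. The statistic $\Gamma$ estimates the kernel discrepancy of Gretton et al. (2012) between those two distributions.

**Proposition 1.** *Consider populations with $E[e^{s|X_1|}+e^{s|Y_1|}]<\infty$ for some $s>0$.*

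1. *If $\min(N_0,N_1)\ge4$, then $E[\Gamma]\ge0$, with equality if and only if Assumption 2 holds.*
2. *If $\min(N_0,N_1)\le3$, some additive population is equivalent to a nonadditive one.*

Since $|\Gamma|\le2$, a one-sided test of its mean is consistent against every fixed violation in this class. Moreover, the exponential-moment condition only involves observables. With four units per arm, any population equivalent to an additive one in this class is therefore itself additive. At such a population, the first $M-1$ moments are point identified *in CD's unrestricted model*. This concerns identification only. Uniform guarantees such as Theorem 2 still require Assumption 2.

The threshold of four parallels a result of Vandermeulen and Scott (2019) for finite mixtures with linearly independent components. Our counterexample uses a similar moment-matching device.

### 3.4 Allowing for heterogeneous effects within sites

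**Proposition 2.** *Suppose outcomes have finite moments of all orders.*

1. *Let $\min(N_0,N_1)\ge2$. Consider the populations in which $F_1$ is the convolution of $F_0^{(\tau)}$ with a mean-zero distribution that is unknown but common to all sites. In that class, $E[\tau^k]$ is identified if and only if $k\le M-1$.*
2. *Let $r\ge1$, and suppose that in every site $F_0$ and $F_1$ have the same cumulants of all orders above $r$. Let $J_z=\lfloor N_z/r\rfloor$ for $z\in\{0,1\}$. Then $\tau^k$ has a conditionally unbiased estimator for every $k<\binom{J_0+J_1}{J_1}$.*

Point 1 covers the outcome model in CD's simulations. Point 2 with $r=2$ covers unit-level effects that are Gaussian and independent of untreated outcomes within each site, with arbitrary site-specific means and variances. With eight units per arm, it yields 69 moments rather than eight.

### 3.5 Identifying the moments of LATEs under imperfect compliance

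Suppose now that binary take-up is also observed. Assume exclusion and monotonicity, and that each site's share of compliers $\mathrm{FS}$ is positive. Replace Assumption 2 by additivity among compliers: in each site, their treated outcome distribution is their untreated one shifted by $\lambda$, the site's LATE. The outcomes of other units are unrestricted.

**Proposition 3.** *In this model, with bounded outcomes, let $1\le j\le\min(N_0,N_1)$. Then $E[\mathrm{FS}^j\lambda^k]/E[\mathrm{FS}^j]$ is identified if and only if $k\le2^j-1$.*

CD bound the variance of LATEs under complier weights ($j=1$) and identify it under squared-first-stage weights ($j=2$). Proposition 3 shows that the first remains unidentified under additivity. It also shows that the second set of weights identifies the skewness of LATEs but not their kurtosis, however large the fixed site size is.

### 3.6 Limitations and avenues for future research

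Assumption 2 is not suited to binary outcomes, such as the employment indicator in CD's application. The constants in Theorem 2 are not optimized, and we have not studied finite-sample performance. Estimates of high moments may be noisy, as they are under Gaussian errors. We leave open the rate with unbalanced arms and the exact count in Point 2 of Proposition 2.

## 4 Conclusion

Without restrictions, the size of a site's smaller arm determines how many moments of site effects are identified. When treatment shifts outcomes within sites, the number of possible assignments determines it. That number grows exponentially with the size of a balanced site. Its reciprocal is, up to constants, the entire additional risk from leaving the errors' distribution unspecified and dependent on the effects.

## References

Alpers, A. and Tijdeman, R. (2007). The two-dimensional Prouhet–Tarry–Escott problem. *Journal of Number Theory*, 123.

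Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79.

Ben-Moshe, D. and Genesove, D. (2026). Unbiased estimation of central moments in unbalanced two- and three-level models. arXiv:2602.03469.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*, 20.

Bobkov, S. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31.

Botosaru, I. and Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

de Chaisemartin, C. and Deeb, A. (2026). Estimating treatment-effect heterogeneity across sites, in multi-site randomized experiments with few units per site. arXiv:2405.17254, first version 2024.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13.

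Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.

Harris, L. (1997). A Bernstein–Markov theorem for normed spaces. *Journal of Mathematical Analysis and Applications*, 208.

Hermann, P. and Holzmann, H. (2023). Bounded support in linear random coefficient models: Identification and variable selection. arXiv:2107.03245.

Imbens, G. and Rubin, D. (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies*, 64.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*, 66.

Kerns, G. J. and Székely, G. (2006). De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 19.

Kline, P. and Walters, C. (2021). Reasonable doubt: Experimental detection of job-level employment discrimination. *Econometrica*, 89.

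Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45.

Rényi, A. (1952). On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 3.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.

## A Proofs

Throughout, $C$ denotes a universal constant whose value may change. We write $\Delta_sg(x)=g(x+s)-g(x)$, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\Lambda\|$ for the total mass of $|\Lambda|$. We use the standard fact that if $E[e^{sZ}]\le e^{vs^2/2}$ for all $s$, then $\|Z\|_p\le C\sqrt{vp}$ for $p\ge1$.

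### A.1 Proof of Lemma 1

For $k\le m$, the product $\prod_{j\le k}(Y_j-X_j)$ is conditionally unbiased for $\tau^k$.

For the converse, let $J$ be binomial with parameters $(k,1/2)$. Let $G_+$ and $G_-$ be the distributions of $a+sJ$ given that $J$ is even and odd, respectively. Then

$$\int g\,d(G_+-G_-)=(-1)^k2^{1-k}\Delta_s^kg(a),\qquad W_1(G_+,G_-)\ge s. \tag{3}$$

The inequality holds because the two supports are $s$ apart.

By symmetry between the arms, assume $N_1=m$. Let $k>m$, $a=0$ and $s=1/k$. Let $F_0$ be the point mass at zero and $F_1$ be Bernoulli$(\tau)$, with $\tau\sim G_\pm$. The conditional probabilities of the data are polynomials in $\tau$ of degree at most $m$. By (3), the two populations are equivalent and have different $k$th moments. Taking $k=m+1$ gives the last claim. ∎

### A.2 Proof of Remark 1

Let $e_1=D-\tau$, and let $e_2,e_3=(Y_1-Y_2)/2\pm(X_1-X_2)/2$. Then

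$$V=(e_2^2+e_3^2)/2,\qquad Q=6e_2^2e_3^2-(e_2^4+e_3^4)/2.$$

Given $S$, the variables $Y_1-\tau,Y_2-\tau,X_1,X_2$ are i.i.d. Permuting them can permute $(e_1^2,e_2^2,e_3^2)$ in any way. It can also change the sign of $e_1$ while preserving the three squares.

Denote the four statistics by $p_2(D),\dots,p_5(D)$, and set $p_0=1$ and $p_1(D)=D$. The symmetries give $E[p_l(e_1)\mid S]=0$ for $1\le l\le5$. With $V$ and $Q$ held fixed, $p_k'=kp_{k-1}$. Hence $p_k(D)=\sum_l\binom kl\tau^{k-l}p_l(e_1)$, whose conditional mean is $\tau^k$. ∎

### A.3 Constructing equivalent populations

Let $\mathrm{Sym}$ denote the average of a measure over all permutations of coordinates. Let $\mathrm{Un}(x)$ be the uniform distribution on $[x-\frac12,x+\frac12]$. The next lemma writes a symmetrized product as a signed mixture of i.i.d. laws. Using Markov's inequality to bound such polarizations is a classical idea (see Harris, 1997).

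**Lemma 3.** *Let $w\in\mathbb R^N$ and $\delta=\max_u|w_u|$. There is a finitely supported signed measure $\Lambda_w$ on the set of distributions on $[-\frac12-\delta,\frac12+\delta]$ such that*

$$\int F^{\otimes N}\,d\Lambda_w(F)=\mathrm{Sym}\bigotimes_{u=1}^N\mathrm{Un}(w_u),\qquad\|\Lambda_w\|\le(1+4N\delta)^N.$$

*Proof.* Markov's inequality gives $|p'(0)|\le2\ell^2\max_{[0,1]}|p|$ for polynomials of degree at most $\ell$. By finite-dimensional separation, the functional $p\mapsto p'(0)/(2\ell^2)$ lies in the convex hull of the functionals $p\mapsto\pm p(s)$, $s\in[0,1]$. So there are finitely many $b_j$ and $s_j\in[0,1]$, with $\sum_j|b_j|\le2\ell^2$, such that $p'(0)=\sum_jb_jp(s_j)$ for all such $p$.

For distributions $F$ and $R$, apply this identity to the measure-valued polynomial $s\mapsto\{(1-s)F+sR\}^{\otimes\ell}$. This gives

$$\mathrm{Sym}(R\otimes F^{\otimes(\ell-1)})=F^{\otimes\ell}+\frac1\ell\sum_jb_j\{(1-s_j)F+s_jR\}^{\otimes\ell}.$$

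The absolute values of the coefficients sum to at most $1+2\ell$. Now use this formula successively with $\ell=N-q+1,\dots,N$. It expresses $\mathrm{Sym}(R_1\otimes\dots\otimes R_q\otimes F^{\otimes(N-q)})$ as a combination of $N$th powers of mixtures of $F,R_1,\dots,R_q$. The absolute values of the resulting coefficients sum to at most $(1+2N)^q$.

Let $\gamma=\min(2\delta,1)$. We can write $\mathrm{Un}(w_u)=(1-\gamma)F+\gamma R_u$ for distributions $R_u$ and a common $F$. If $\delta<1/2$, take $F$ uniform on $[-\frac12+\delta,\frac12-\delta]$. Otherwise take $F=\mathrm{Un}(0)$. Expanding the product over $u$ gives

$$\|\Lambda_w\|\le\{1-\gamma+\gamma(1+2N)\}^N\le(1+4N\delta)^N.\qquad∎$$

**Lemma 4.** *Let $\mathcal B\subset\{0,1\}^N$ be invariant under permutations of coordinates, with $B\ge1$ elements. Let $a\in\mathbb R$ and $c>0$. There is a finitely supported signed measure $\Lambda$ on pairs $(F,\tau)$, with each $F$ compactly supported, such that:*

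1. *$\int\bigotimes_{u}F^{(\tau d_u)}\,d\Lambda=0$ for every $d\in\mathcal B$.*
2. *$\int g(\tau)\,d\Lambda=2^{-B}\Delta_{2c}^Bg(a-cB)$ for every function $g$.*
3. *If $a=0$ and $c=1/(2B)$, then each $F$ is supported in $[-1,1]$, each $\tau$ satisfies $|\tau|\le1/2$, and $\|\Lambda\|\le2\exp(2N^5/B)$.*

*Proof.* Let $(\epsilon_b)_{b\in\mathcal B}$ be independent uniform signs. Define

$$\chi=\prod_b\epsilon_b,\qquad\tau_\epsilon=a+c\sum_b\epsilon_b,\qquad w_\epsilon=-c\sum_b\epsilon_b\,b\in\mathbb R^N.$$

Define $\Lambda$ by

$$\int f\,d\Lambda=E_\epsilon\Big[\chi\int f(F,\tau_\epsilon)\,d\Lambda_{w_\epsilon}(F)\Big].$$

Each $\Lambda_w$ has total signed mass one. So $\int g(\tau)\,d\Lambda=E_\epsilon[\chi g(\tau_\epsilon)]$, which is Point 2.

For Point 1, fix $d\in\mathcal B$. By Lemma 3, $\int\bigotimes_uF^{(\tau_\epsilon d_u)}\,d\Lambda_{w_\epsilon}$ is the law of $\xi+\Pi w_\epsilon+\tau_\epsilon d$ given $\epsilon$. Here $\xi$ is uniform on $[-\frac12,\frac12]^N$ and $\Pi$ is an independent uniform permutation matrix. Now

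$$\Pi w_\epsilon+\tau_\epsilon d=ad+c\sum_b\epsilon_b(d-\Pi b).$$

For fixed $\Pi$, this does not involve the sign indexed by $b=\Pi^{-1}d\in\mathcal B$. Multiplying by $\chi$ and averaging over that sign gives zero.

For Point 3, both $|\tau_\epsilon|$ and $\delta_\epsilon=\max_u|w_{\epsilon,u}|$ are at most $cB=1/2$. Also $E[e^{sw_{\epsilon,u}}]\le e^{s^2c^2B/2}=e^{s^2/(8B)}$. By Lemma 3 and Jensen's inequality,

$$\|\Lambda\|\le E[e^{4N^2\delta_\epsilon}]\le\big(E[e^{4N^3\delta_\epsilon}]\big)^{1/N}\le\big(2Ne^{2N^6/B}\big)^{1/N}\le2e^{2N^5/B}.\qquad∎$$

Take $\mathcal B=\mathcal A$. By Points 1 and 2, $\Lambda$ is nonzero and has total signed mass zero. Divide its positive and negative parts by $\|\Lambda\|/2$, and set $(F_0,F_1)=(F,F^{(\tau)})$. This yields two additive populations with bounded outcomes, which are equivalent by Point 1. Their effect distributions $G$ and $G'$ satisfy

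$$\int g\,d(G-G')=\frac{2}{\|\Lambda\|}E_\epsilon[\chi g(\tau_\epsilon)]=\frac{2^{1-M}}{\|\Lambda\|}\Delta_{2c}^Mg(a-cM). \tag{4}$$

### A.4 Proof of Theorem 1

Lemma 2 proves sufficiency. Conversely, suppose $E[g(\tau)]$ is identified. Since $a$ and $c$ are arbitrary, (4) gives $\Delta_s^Mg(x)=0$ for all $x$ and all $s>0$.

This is Fréchet's functional equation, whose solution we recall. Any convolution of $g$ with a smooth compactly supported kernel satisfies the same equation. Dividing by $s^M$ and letting $s\to0$ shows that its $M$th derivative vanishes. Thus $g$ is a local $L^1$ limit of polynomials of degree below $M$, so it equals one such polynomial $p$ outside a null set.

Given any $x$, choose $s>0$ such that $x+s,\dots,x+Ms$ all avoid that null set. Then $\Delta_s^M(g-p)(x)=0$ gives $g(x)=p(x)$. ∎

### A.5 Proof of Theorem 2

We begin with two lemmas. Inequalities like those in the first appear in Bobkov and Ledoux (2021) and Kong and Valiant (2017).

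**Lemma 5.** *For distributions $G,G'$ on $[-1,1]$ and any integer $K\ge1$,*

$$W_1(G,G')\le\frac CK+C\Big(\sum_{j=1}^K\frac1{j^2}\Big|\int e^{\mathrm i\pi jx/2}\,d(G-G')\Big|^2\Big)^{1/2}, \tag{5}$$

$$W_1(G,G')\le\frac CK+C\,3^K\sum_{k=1}^K\Big|\int x^k\,d(G-G')\Big|. \tag{6}$$

*Proof.* By Kantorovich duality, it suffices to bound $\int f\,d(G-G')$ for 1-Lipschitz $f$ with $f(0)=0$. We use Jackson's theorem in the following form. For a fixed period, there is an even probability kernel, itself a trigonometric polynomial of degree at most $K$, whose convolution with any 1-Lipschitz periodic function is uniformly within $C/K$ of that function.

For (5), extend $f$ by reflection to a function of period 4. Its convolution is 1-Lipschitz. By Parseval's identity, the convolution's Fourier coefficients satisfy $\sum_jj^2|a_j|^2\le C$. The Cauchy–Schwarz inequality gives (5).

For (6), apply the theorem to $\theta\mapsto f(\cos\theta)$. This approximates $f$ by a combination of Chebyshev polynomials of degree at most $K$, with coefficients bounded by 2. By their three-term recursion, the absolute values of the monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. ∎

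**Lemma 6.** *Let $N_0=N_1=m$ and $m\le K\le M-1$. There is a vector $t\in[-1,1]^{2m}$ with $\sum_ut_u=0$ for which $K+1$ assignments have scores pairwise at least $h=(m/K)^4/64$ apart.*

*Proof.* Let $q=\lfloor m/2\rfloor$ and $R=2^q(m-q)$.

Suppose $K\le R$. Let $a_1,\dots,a_m$ be $2^{-1},\dots,2^{-q}$ followed by $m-q$ ones. Set $t_{2j-1}=a_j/2$ and $t_{2j}=-a_j/2$. Consider the assignments that treat one unit in each pair $\{2j-1,2j\}$. Up to a common additive constant, their scores are the subset sums of the $a_j$. These include all $R+1$ multiples of $2^{-q}$ in $[0,m-q]$. Keeping every $\lfloor R/K\rfloor$th multiple gives at least $K+1$ scores, with spacing at least $2^{-q}R/(2K)\ge m/(4K)\ge h$.

Suppose $K>R$, so that $m/K<2^{1-q}$. Let $t_u$ be $2^{-u}$ minus the average of these $2m$ numbers. Any two scores differ by at least $2^{-2m}\ge2^{-4q-2}\ge h$. ∎

Given estimates of the $K$ integrals of $G$ in (5) or (6), let $\widehat G$ be a distribution on $[-1,1]$ whose integrals are closest to them in the corresponding norm. By the triangle inequality, the discrepancy between the integrals of $\widehat G$ and those of $G$ is at most twice the estimation error.

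**Step 1: an upper bound from the characteristic function.** Let $\ell=\min(L,m)$. We show that

$$\mathcal R(\mathcal P)\le C\{n^{-1/2}+(m\ell)^{-1/2}\}. \tag{7}$$

Since $W_1\le2$, we may assume that $m\ell$ exceeds any fixed constant. In particular, $m\ge2$.

Let $q=\lfloor m/2\rfloor$ and $Z_j=Y_j-X_j$. Given $S$, the $Z_j$ are i.i.d. with mean $\tau$ and variance at most 2. Let $\widetilde\tau$ be the average of $Z_{q+1},\dots,Z_{2q}$, and let $b=\tau-\widetilde\tau$. Then $E[e^{sb}\mid S]\le e^{s^2/q}$.

Let $A_k(z)$ be the average of $\prod_{j\in J}(Z_j-z)$ over the $k$-element subsets $J$ of $\{1,\dots,q\}$. For $\omega>0$, we use a Taylor-series bias correction (see Jiao and Han, 2020):

$$H_\omega=e^{\mathrm i\omega\widetilde\tau}\sum_{k=0}^q\frac{(\mathrm i\omega)^k}{k!}A_k(\widetilde\tau).$$

Since $E[A_k(\widetilde\tau)\mid S,\widetilde\tau]=b^k$, Taylor's theorem gives

$$\big|E[H_\omega]-E[e^{\mathrm i\omega\tau}]\big|\le\frac{E|\omega b|^{q+1}}{(q+1)!}\le\Big(\frac{C\omega}m\Big)^{q+1}. \tag{8}$$

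Next, $A_k(\widetilde\tau)=\sum_l\binom klb^{k-l}A_l(\tau)$. Therefore

$$|H_\omega|\le e^{\omega|b|}\sum_{l\le q}\frac{\omega^l|A_l(\tau)|}{l!},$$

and the two factors are independent given $S$. The first satisfies $E[e^{2\omega|b|}\mid S]\le2e^{4\omega^2/q}$. For the second, the products averaged in $A_l(\tau)$ are conditionally orthogonal, so

$$E[A_l(\tau)^2\mid S]\le2^l\Big/\binom ql\le(2e/q)^l\,l!.$$

The Cauchy–Schwarz inequality gives $\sum_lx^l/\sqrt{l!}\le\sqrt2e^{x^2}$. With Minkowski's inequality, we obtain

$$E|H_\omega|^2\le4e^{C\omega^2/m}. \tag{9}$$

Take $K=\lfloor c_0\sqrt{m\ell}\rfloor\ge1$. Choose the universal constant $c_0$ so that, for $\omega\le\pi K/2$, we have $C\omega/m\le1/2$ in (8) and $C\omega^2/m\le L/4$ in (9). Estimate the $j$th integral in (5) by the cross-site average of $H_{\pi j/2}$. Splitting the sum at $j=\sqrt m$, the expected squared error in the norm of (5) is at most

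$$C\{n^{-1}+n^{-3/4}m^{-1/2}+4^{-q}\}.$$

Finally, $n^{-3/4}m^{-1/2}\le C(nmL)^{-1/2}\le C\{n^{-1}+(mL)^{-1}\}$ and $4^{-q}\le Cm^{-2}$. This proves (7).

**Step 2: an upper bound from the moments.** Let $m\le K\le M-1$. For $1\le k\le K$, form $T_k$ from the vector $t$ and any $k+1$ of the assignments in Lemma 6.

Since $\sum_ut_u=0$, we have $E[e^{st^{\mathsf T}U}\mid S]\le e^{ms^2}$. Also $|\tau x_j|\le m$. By (1),

$$\|t^{\mathsf T}O[d_j]\|_{2k}\le C\sqrt{mk}+m\le CK.$$

With the scores in increasing order, $\prod_{l\ne j}|x_j-x_l|\ge h^kj!(k-j)!$. Using $K^k/k!\le e^K$, we get, for a universal $C_1\ge4$,

$$\|T_k\|_2\le\frac{(2CK/h)^k}{k!}\le\Big(\frac{C_1K}m\Big)^{4K}. \tag{10}$$

Let $C_2=2C_1$. Estimate the moments in (6) by the cross-site averages of $T_k$. Since $K^23^K\le16^K$,

$$\mathcal R(\mathcal P)\le\frac CK\Big\{1+\frac{(C_2K/m)^{4K}}{\sqrt n}\Big\}. \tag{11}$$

If $L\le m$ or $K^*<C_2m$, then (7) already gives the upper bounds for both classes. Otherwise, take $K=\min(M-1,\lfloor K^*/C_2\rfloor)$, which is at least $m$. Since $C_2\ge8$ and $K^*\le L$,

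$$4K\log(C_2K/m)\le\tfrac12K^*\log(L/m)\le L/2.$$

The term in braces in (11) is thus at most $1+\sqrt e$. Hence $\mathcal R(\mathcal P)\le C(1/K^*+1/M)$.

For $\mathcal P_{\rm G}$, replace $T_k$ by the Hermite estimator $E[(\bar Y+\mathrm i\zeta/\sqrt m)^k\mid\bar Y]$, where $\zeta$ is an independent standard normal variable. It is conditionally unbiased for $\tau^k$, because the law of $\bar Y-\tau+\mathrm i\zeta/\sqrt m$ is rotation invariant. Its $L^2$ norm is at most $(1+C\sqrt{k/m})^k$. So, with $C_1$ large enough, it satisfies the final bound in (10) for every $K\ge\max(k,m)$. The same argument with $K=\lfloor K^*/C_2\rfloor$ gives the upper bound without the term $1/M$.

**Step 3: the lower bound under Gaussian errors.** We use Le Cam's two-point bound. If two populations have effect distributions at distance at least $s$, and their $n$-site data laws are at total variation distance at most $v$, then the minimax risk is at least $s(1-v)/2$.

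Taking $G$ to be Bernoulli with parameter $\frac12\pm\frac1{8\sqrt n}$ gives a lower bound of order $n^{-1/2}$. This holds even if the effects themselves are observed.

Next, take $G_\pm$ from (3) with $a=-\alpha$ and $s=2\alpha/k$, where $0<\alpha\le1$. In $\mathcal P_{\rm G}$, the statistic $\sqrt m\,\bar Y\sim N(\sqrt m\,\tau,1)$ is sufficient within a site. Let $\varphi$ be the standard normal density. The norm of the $k$th Hermite polynomial gives $\|\varphi^{(k)}\|_{L^1}\le\sqrt{k!}$, where $\varphi^{(k)}$ is here the $k$th derivative. By (3), the total variation distance for one site is at most

$$2^{-k}\|\Delta^k_{s\sqrt m}\varphi\|_{L^1}\le2^{-k}(s\sqrt m)^k\sqrt{k!}\le\big(\alpha\sqrt{m/k}\big)^k. \tag{12}$$

We choose $k$ and $\alpha$ so that (12) is at most $e^{-L}$.

- If $L\le m$, take $k=\lceil L\rceil$ and $\alpha=e^{-1}\sqrt{k/m}$. Then (12) is at most $e^{-k}\le e^{-L}$.
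- If $L>m$, take $k=\lceil4K^*\rceil$ and $\alpha=e^{-1}$. With $x=L/m$, the inequality $\log(ex)\le2\sqrt x$ gives $k/m\ge\sqrt x$. So (12) is at most $\exp\{-k(1+\frac14\log x)\}\le e^{-L}$.

In both cases, $v\le ne^{-L}=1/e$ and $s$ is of order $1/K^*$. This proves the lower bound for $\mathcal P_{\rm G}$, which also applies to $\mathcal P$.

**Step 4: the term $1/M$.** Apply Lemma 4 with $\mathcal B=\mathcal A$, $a=0$ and $c=1/(2M)$. By Point 3 and Hoeffding's lemma, the two resulting populations belong to $\mathcal P$.

Consecutive values of $\tau_\epsilon$ are $2c$ apart and have opposite values of $\chi$. So there is a 1-Lipschitz function $g$ with $g(\tau_\epsilon)=c\chi$. By (4),

$$W_1(G,G')\ge\frac{2c}{\|\Lambda\|}\ge\frac{\exp(-2N^5/M)}{2M}.$$

Since $M\ge2^N/(N+1)$, the ratio $N^5/M$ is bounded. The populations are equivalent, so Le Cam's bound with $v=0$ gives $\mathcal R(\mathcal P)\ge1/(CM)$.

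Conversely, equivalent populations in $\mathcal P$ share their first $M-1$ moments by Lemma 2. Then (6) with $K=M-1$ gives $W_1(G,G')\le C/M$. ∎

### A.6 Proof of Proposition 1

**Point 1.** Let $\phi_0$ and $\phi_1$ be the characteristic functions of $F_0$ and $F_1$. Given $S$, the characteristic functions of $P_j$ and $P_j'$ differ by

$$\Psi(s,s')=\phi_1(s)\phi_1(s')\phi_0(s+s')-\phi_0(s)\phi_0(s')\phi_1(s+s').$$

The function $\psi$ is the characteristic function of the standard bivariate normal law $\gamma_2$. The vectors with index 1 are conditionally independent of those with index 3. Therefore

$$E[\Gamma\mid S]=\int|\Psi|^2\,d\gamma_2\ge0.$$

Additivity implies $\Psi\equiv0$. Conversely, if $E[\Gamma]=0$, then by continuity $\Psi\equiv0$ in almost every site. In such a site, the ratio $\varrho=\phi_1/\phi_0$ satisfies $\varrho(s+s')=\varrho(s)\varrho(s')$ near zero, and $\varrho'(0)=\mathrm i\tau$. Differentiating at $s'=0$ gives $\varrho'=\mathrm i\tau\varrho$. Thus $\phi_1(s)=e^{\mathrm i\tau s}\phi_0(s)$ near zero. By the moment condition, both sides are almost surely analytic on a strip around the real line. They therefore agree everywhere.

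**Point 2.** By symmetry, assume $N_1\le3$. In every site, let $F_0$ be the standard Laplace distribution, and let

$$F_1=(1-p)F_0+pF_0^{(1)},$$

where $p$ varies across sites. The density ratio of $F_0^{(1)}$ to $F_0$ lies in $[1/e,e]$. So $F_1$ is a probability distribution for every $p\in[-\frac12,\frac32]$. The law of the data depends only on the first $N_1$ moments of $p$.

In the first population, let $p$ be 0 or 1 with equal probabilities. This population is additive. In the second, let $p$ equal $-\frac12,\frac12,\frac32$ with probabilities $\frac18,\frac34,\frac18$. Both laws of $p$ are symmetric around $\frac12$ with variance $\frac14$, so the populations are equivalent. When $p=\frac12$, the variance of $F_1$ exceeds that of $F_0$, so the second population is not additive. ∎

### A.7 Proof of Proposition 2

**Point 1.** Let $\eta_1,\dots,\eta_N$ be i.i.d. draws from the common distribution, independent of $(U,\tau)$. Let $\kappa_j$ be their $j$th cumulant, so that $\kappa_1=0$. Unconditionally,

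$$t^{\mathsf T}O[d]\ \overset{\text{law}}{=}\ (t^{\mathsf T}U+\tau\,t^{\mathsf T}d)+\sum_ut_ud_u\eta_u. \tag{13}$$

Likewise, let $\Xi=2U_1+U_2+U_3+2\tau$. Then $2Y_1+X_1+X_2$ has the law of $\Xi+2\eta_1$, while $2X_1+Y_1+Y_2$ has the law of $\Xi+\eta_2+\eta_3$. Their $j$th cumulants differ by $(2^j-2)\kappa_j$. This identifies $\kappa_j$ for every $j\ge2$.

Subtracting $\kappa_j\sum_ud_ut_u^j$ from the $j$th cumulant of (13) identifies the cumulants of $t^{\mathsf T}U+\tau\,t^{\mathsf T}d$, and hence its moments. The interpolation in the proof of Lemma 2 then gives $E[\tau^k]$ for $k\le M-1$. The converse follows from Theorem 1, because the class contains all additive populations with bounded outcomes.

**Point 2.** By Newton's identities, there is a monic polynomial of degree $r$ whose complex roots $b_1,\dots,b_r$ satisfy $\sum_lb_l=1$ and $\sum_lb_l^j=0$ for $2\le j\le r$.

In arm $z$, form $J_z$ disjoint blocks of $r$ units. Replace each block by its $b$-weighted sum, denoted $\widetilde X$ in the control arm and $\widetilde Y$ in the treated arm. Write $\kappa_j(F)$ for the $j$th cumulant of $F$. As formal power series in $s$,

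$$\log E[e^{s\widetilde Y}\mid S]-\log E[e^{s\widetilde X}\mid S]=\sum_{j\ge1}\{\kappa_j(F_1)-\kappa_j(F_0)\}\Big(\sum_lb_l^j\Big)\frac{s^j}{j!}=\tau s.$$

Hence $E[\widetilde Y^j\mid S]=E[(\widetilde X+\tau)^j\mid S]$ for every $j$. The proof of Lemma 2 uses only these moment identities and conditional independence. So the real part of (2), computed from the $J_0+J_1$ blocks, is conditionally unbiased for $\tau^k$. ∎

### A.8 Proof of Proposition 3

Let $F$ be the untreated outcome distribution of a site's compliers. Here $Y_l$ and $X_l$ are the outcomes of the $l$th units *assigned* to treatment and to control. Let $I_l^1$ and $I_l^0$ be their take-up indicators.

**Sufficiency.** With $\delta_x$ the point mass at $x$, define the signed measures

$$\nu_{l,1}=I_l^1\delta_{Y_l}-I_l^0\delta_{X_l},\qquad\nu_{l,0}=(1-I_l^0)\delta_{X_l}-(1-I_l^1)\delta_{Y_l}.$$

As in Imbens and Rubin (1997), the contributions of always-takers and never-takers cancel in expectation. Thus $E[\nu_{l,z}\mid S]=\mathrm{FS}\cdot F^{(\lambda z)}$. These measures are conditionally independent across $l$. For every $d\in\{0,1\}^j$ and $t\in\mathbb R^j$, it follows that

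$$E\Big[\int(t^{\mathsf T}y)^k\bigotimes_{l=1}^j\nu_{l,d_l}(dy)\ \Big|\ S\Big]=\mathrm{FS}^j\,E[(t^{\mathsf T}U+\lambda\,t^{\mathsf T}d)^k\mid S],\qquad U\sim F^{\otimes j}.$$

With $t_l=2^{-l}$, there are $2^j$ distinct scores. Interpolating as in Lemma 2 gives a conditionally unbiased estimator of $\mathrm{FS}^j\lambda^k$ for $0\le k\le2^j-1$. The case $k=0$ gives the denominator.

**Necessity.** Let $k\ge2^j$. Apply Lemma 4 in dimension $j$, with $\mathcal B=\{0,1\}^j$, $a=1$ and $c=2^{-j-1}$. This gives a signed measure $\Lambda$ on pairs $(F,\lambda)$. The derivative of order $2^j$ of $x^k$ is positive on $(0,\infty)$, so Point 2 gives $\int\lambda^k\,d\Lambda>0$.

By Vandermonde inversion, there is a signed measure $\rho$ on $N+1$ distinct points of $(0,1]$ such that

$$\int f^l\,d\rho(f)=\mathbf 1\{l=j\},\qquad0\le l\le N.$$

To each triple $(f,F,\lambda)$, associate a site with a share $f$ of compliers, whose outcome distributions are $F$ and $F^{(\lambda)}$. All other units are never-takers with outcome zero. In arm $z$, the law of take-up and outcome is

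$$(1-f)\,\delta_{(0,0)}+f\,\delta_z\otimes F^{(\lambda z)}.$$

The law of the site's data is therefore a polynomial in $f$ of degree at most $N$. Integrating against $\rho$ extracts its coefficient on $f^j$. That coefficient is a linear combination of product measures, each with at most $j$ factors of the form $\delta_z\otimes F^{(\lambda z)}$ and all other factors equal to $\delta_{(0,0)}$. Each such product integrates to zero against $\Lambda$, by Point 1 of Lemma 4 and marginalization.

The normalized positive and negative parts of $\rho\otimes\Lambda$ are thus equivalent populations. They have the same $E[\mathrm{FS}^j]$, because $\Lambda$ has total signed mass zero. They have different values of $E[\mathrm{FS}^j\lambda^k]$, because $\int f^j\lambda^k\,d(\rho\otimes\Lambda)=\int\lambda^k\,d\Lambda>0$. ∎
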